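# The Propagation Horizon of a Random Subgraph: Minimax Recovery of Multi-Order Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are often trained on random induced subgraphs and then applied to whole graphs. For linear actors with singular pooling, the readout at propagation order $k$ depends on the graph only through a feature Gram matrix $Q_k$. We ask how many of these matrices one subgraph determines when any estimator is allowed. Consider graphs on $N$ vertices with degrees comparable to $d$, and a uniform sample of $m=\rho N$ vertices. Put $\mu=\rho d$ and $\ell=\log(N/d)$. A one-pass moving-average form of message passing estimates $Q_k$ with error $O(\sqrt{k/m}+e^{-\mu/80})$ for $k\le\mu/40$, and the first term is optimal. For larger orders up to $d$, the minimax risk is $\exp\{-\Theta(K_*/k)\}$ up to constant factors, where
$$K_*=\ell^2\big/\log^2\big(1+\sqrt{\ell/\mu}\big).$$
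When $K_*$ diverges and is $O(d)$, consistent recovery is therefore possible exactly for $k=o(K_*)$. This horizon has order $\mu\ell$ for large sampled degrees, and it can diverge even when almost every sampled vertex is isolated. For bounded degrees and a fixed sampling ratio, the horizon is $\log^2N$. The same thresholds govern the pooled singular direction.

## 1 Introduction

Subsampling reduces the cost of graph learning, and higher-order propagation extends its reach. The two work against each other, because a long walk is unlikely to stay inside a random set of vertices. A model that uses both needs to know how much long-range information the sample retains.

SMaRS-GNN (Anonymous, 2027) gives this issue a precise form. Its order-$k$ actor pools $\mathcal L^kXW_A$ by its dominant right singular vector, where $\mathcal L$ is the normalized adjacency matrix. The readout is thus a function of $W_A$ and $Q_k=X^\top\mathcal L^{2k}X/N$. That paper compares $Q_k$ with the matrix $Q_{k,s}$ recomputed on an induced subgraph. When the sampled degree $\mu$ exceeds a multiple of $\log m$, its error bound has leading order $k\sqrt{\log m/\mu}$. Sparse graphs are left open.

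Recomputation is only one way to use the sample. We ask instead: *up to what order does a random induced subgraph determine $Q_k$ at all?* There are three obstacles.

1. A walk on the subgraph reuses the same sampled neighborhoods, so its errors do not cancel across steps.
2. The normalization involves square roots of degrees that are never observed.
3. A few vertices may control the passage between large regions, and the sample may miss all of them.

The first two obstacles can be removed up to exponentially small terms. The third sets the limit. The paper makes three contributions.

- We construct an estimator whose propagation cost has the same order as recomputation. It attains the minimax rate $\sqrt{k/m}$ when $\mu\ge40\log m$ and $k\le\mu/40$.
- We determine the decay of the minimax risk at higher orders, and hence the horizon $K_*$. No lower bound on the sampled degree is required.
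- We show that bounded-degree graphs have horizon $\log^2N$ at any fixed sampling ratio, and we transfer both thresholds to singular pooling.

**Relation to prior work.** Transferability results compare a fixed network across graphs drawn from a common model (Ruiz et al., 2020; Levie et al., 2021). GraphSAINT corrects subgraph aggregation using quantities from the full graph (Zeng et al., 2020). Our graph is fixed and arbitrary within its degree range, and only the subgraph is observed. In this observation model, Klusowski & Wu (2018; 2020) give minimax results for fixed motifs and for component counts. Our sparse estimator adapts their analysis of Horvitz–Thompson weighting to growing trees. Spectral estimation through moments has been studied with sampled entries (Khetan & Oh, 2017) and with random-walk access (Cohen-Steiner et al., 2018; Jin et al., 2023).

The closest statistical phenomena are the logarithmic prediction range for unseen species (Orlitsky et al., 2016) and the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Our main lower bound embeds a binomial mixture in a regular graph and uses moment matching, as in those works and in Wu & Yang (2016). The matching upper bound must hold for graphs with no decomposition into independent pieces.

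Several ingredients of the upper bound also have precedents. The update rule is a temporal-difference step (Sutton, 1988) with iterate averaging (Polyak & Juditsky, 1992). It resembles historical embeddings and feature momentum (Chen et al., 2018; Yu et al., 2022). Kallaugher et al. (2022) simulate walks in randomly ordered edge streams. The polynomial approximation of high powers is classical, and we use the form in Sachdeva & Vishnoi (2014).

## 2 Estimation from one sampled view

### 2.1 Setting

Let $G$ be a simple undirected graph on $[N]$ with adjacency matrix $A$ and degrees $d\le d_i\le\kappa d$, where $d\ge1$. The rows $x_i$ of $X\in\mathbb R^{N\times p}$ have norm at most one. Set $D=\operatorname{diag}(d_i)$, $P=D^{-1}A$ and $\mathcal L=D^{-1/2}AD^{-1/2}$. If $(\lambda_j,u_j)$ are the eigenpairs of $\mathcal L$, then
$$Q_k=\frac{X^\top\mathcal L^{2k}X}{N}=\sum_j\lambda_j^{2k}a_ja_j^\top,\qquad a_j=\frac{X^\top u_j}{\sqrt N},\qquad\sum_j\|a_j\|^2\le1.\tag{1}$$

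We observe a uniform $m$-subset $S$, its induced subgraph, and its feature rows. The minimax risk is
$$\mathcal R_k=\inf_{\widehat Q}\ \sup_{G,X}\ \mathbb E\|\widehat Q-Q_k\|.$$
Estimators may be randomized and may know $N,d,\kappa$. Unmarked norms are Euclidean or Frobenius. Throughout,
$$\rho=m/N,\qquad\mu=\rho d,\qquad n=N/d,\qquad\ell=\log n.$$
Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise. In particular, they do not depend on $p$.

### 2.2 Moving-average propagation

We first turn $S$ into a sequence of independent uniform vertices of $G$. Order $S$ at random. If $j$ distinct vertices have appeared so far, repeat a uniformly chosen one with probability $j/N$. Otherwise take the next unused element of $S$. This produces $m$ independent uniform draws, all lying in $S$.

Suppose a walker reads this sequence and moves whenever the current term is its neighbor. It then performs an exact simple random walk on the *full* graph, and the sequence lasts for about $\mu$ steps. Algorithm 1 averages over such walks.

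Put $M=\lfloor m/4\rfloor$. The degree factors are estimated with
$$\psi_a(y)=\prod_{j=y+1}^{M}\Big(1-\frac aj\Big),\qquad a=\pm\tfrac12,\quad 0\le y\le M.$$

> **Algorithm 1** Moving-average estimates of $Q_0,\dots,Q_K$
>
> 1. Split $4M$ independent draws into two blocks of length $M$ and a stream $V_1,\dots,V_{2M}$.
> 2. For $i\in S$, let $Y_i$ and $Y_i'$ count the terms adjacent to $i$ in the two blocks. Set $y_i=\psi_{-1/2}(Y_i)x_i$ and $g_i=\psi_{1/2}(Y_i')x_i$.
> 3. Set $f_0^t(i)=y_i$ for all $t$, and $f_j^0(i)=0$ for $1\le j\le2K$.
> 4. For $t=1,\dots,2M$ and $1\le j\le 2K$, update
> $$f_j^t(i)=f_j^{t-1}(i)+\tfrac12A_{iV_t}\big\{f_{j-1}^{t-1}(V_t)-f_j^{t-1}(i)\big\}.\tag{2}$$
> 5. Return $\widehat Q_k=M^{-1}\sum_{t=M+1}^{2M}g_{V_t}\,f_{2k}^{t-1}(V_t)^\top$.

### 2.3 Higher orders and computational cost

By (1), the $Q_k$ are moments of one positive matrix-valued measure. Polynomial approximation therefore expresses high orders through low ones, at the price of amplifying their errors (Lemma A.2). When $\mu<\ell$, we obtain the low orders from weighted tree counts instead of Algorithm 1 (Lemma A.3).

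If the subgraph has edge set $E_s$, Algorithm 1 takes $O(Kp|E_s|+Kmp^2)$ expected operations. It does not use $d$ or $\kappa$. We make no efficiency claim for the tree-count estimator.

## 3 Theoretical Results

Upper bounds are proved in Appendix A and lower bounds in Appendix B. The lower bounds on $\mathcal R_k$ use regular graphs and one feature, so they hold for every $\kappa\ge1$ and $p\ge1$.

### 3.1 Orders below the sampled degree

**Theorem 3.1 (Optimal rate at low orders).** *If $\mu\ge40$ and $0\le k\le\mu/40$, Algorithm 1 satisfies*
$$\big(\mathbb E\|\widehat Q_k-Q_k\|^2\big)^{1/2}\le C\Big(\sqrt{\frac{k+1}{m}}+e^{-\mu/80}\Big).$$
*Conversely, if $d$ is even, $N\ge8d$, $\rho\le c$ and $1\le k\le\mu$, then $\mathcal R_k\ge c\sqrt{k/m}$.*

**Remark.** Once $\mu\ge40\log m$, the error depends on the total sample size and no longer on the sampled degree. The factor $\sqrt k$ comes from an energy identity. Noise enters (2) only when two unequal values are averaged, and each such average dissipates squared norm. The total dissipation is bounded independently of the number of levels.

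### 3.2 The horizon

Define
$$K_*=\Bigg(\frac{\ell}{\log(1+\sqrt{\ell/\mu})}\Bigg)^2\asymp\begin{cases}\mu\ell,&\mu\ge\ell,\\[2pt] \ell^2/\log^2(e\ell/\mu),&\mu<\ell,\end{cases}\qquad K_0=\mu+\sqrt{K_*}.$$

**Theorem 3.2 (Minimax risk at high orders).**

*(a) For every $k\ge1$,*
$$\mathcal R_k\le C\exp\{-cK_*/(k+K_0)\}.$$

*(b) If $d$ is even, $N\ge Cd$ and $\min(k,d)\ge CK_0$, then*
$$\mathcal R_k\ge c\exp\{-CK_*/\min(k,d)\}.$$

The two exponents agree up to constants for $CK_0\le k\le d$. When $\mu\ge\ell$, the risk in this range is $(N/d)^{-\Theta(\mu/k)}$ up to constant factors.

**Theorem 3.3 (Fixed sampling ratios).** *Let $\rho\in[\rho_1,1-\rho_1]$ for a fixed $\rho_1>0$, and allow constants to depend on $\rho_1$.*

*(a) For all $d,k\ge1$,*
$$\mathcal R_k\le C\exp\{-c\log^2N/(k+\log N)\}.$$

*(b) If $d$ is even, $N/d\to\infty$ and $\liminf k/(d\ell^2)>0$, then $\liminf\mathcal R_k>0$.*

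**Corollary 3.4 (Propagation horizon).** *Let $N/d\to\infty$ with $d$ even and $\kappa$ fixed. Consider either of the following regimes.*

*(i) $K_*\to\infty$ and $K_*=O(d)$. Put $H=K_*$.*

*(ii) $d$ is bounded and $\rho$ is bounded away from $0$ and $1$. Put $H=\log^2N$.*

*Then $\mathcal R_k\to0$ if and only if $k=o(H)$.*

The condition $K_*=O(d)$ holds whenever $\rho=O(1/\ell)$ and $d\ge\ell^2$.

**Remark (Recomputation stops earlier).** Take the graph of Appendix B.1 with $\lceil1/\rho\rceil$ crossed pairs in each gadget, so that $Q_k\le e^{-k/\mu}$. For small $\rho$ and large $\mu$, each gadget has constant probability of losing all crossed pairs and splitting into two complete bipartite pieces. Propagation on those pieces preserves the feature norm at every order. Thus $\mathbb EQ_{k,s}$ stays bounded away from zero, and recomputation fails for $\mu\ll k\ll\mu\ell$, where Theorem 3.2 gives consistency.

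### 3.3 From Gram matrices to pooled directions

For $\|W_A\|_{\rm op}\le1$, let $v_k$ be a leading eigenvector of $W_A^\top Q_kW_A$, and let $\delta_k$ be the leading eigenvalue gap. Angles below are between lines.

**Corollary 3.5 (Singular pooling).** *In either regime of Corollary 3.4:*

*(a) If $k=o(H)$, there is an estimator with $\mathbb E\sin\angle(\widehat v_k,v_k)\to0$, uniformly over inputs with $\delta_k\ge\delta$, for each fixed $\delta>0$.*

*(b) If $\liminf k/H>0$, there is $\delta>0$ such that the following holds eventually, with $p=2$ and $W_A=I$. Every estimator has $\mathbb P\{\angle(\widehat v_k,v_k)\ge\pi/4\}\ge2/5$ on some regular graph with $\delta_k\ge\delta$.*

A constant spectral gap therefore does not make the readout recoverable beyond the horizon.

## 4 Examples

Table 1 evaluates the results in five regimes. In the fourth, the fraction of isolated vertices in the sample tends to one, yet the number of recoverable orders diverges.

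| Degree $d$ | Sampled degree $\mu$ | Reach of the SMaRS-GNN bound | Horizon $H$ |
|---|---|---|---|
| $N^{1/2}$ | $N^{1/4}$ | $N^{1/8}/\sqrt{\log N}$ | $N^{1/4}\log N$ |
| $\log^4N$ | $\log^2N$ | $\sqrt{\log N}$ | $\log^3N$ |
| $N^{1/2}$ | $1$ | not applicable | $(\log N/\log\log N)^2$ |
| $N^{1/2}$ | $e^{-\sqrt{\log N}}$ | not applicable | $\log N$ |
| fixed | fixed | not applicable | $\log^2N$ |

Table 1: Each error bound vanishes for $k$ of smaller order than the entry. No estimator improves the last column.

Accuracy also improves at fixed order. In the second row with $k=1$, the earlier bound has order $(\log N)^{-1/2}$, while Theorem 3.1 gives $(\log N)/\sqrt N$.

## 5 Discussion

A sampled view contains more long-range information than message passing on that view extracts. The results quantify this information. They do not claim a speedup when the whole graph is available, since $Q_k$ can then be computed once and stored. We have not optimized constants or run experiments.

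One range remains unresolved. At a fixed sampling ratio with growing degree, our bounds place the horizon between $d\ell$ and $d\ell^2$. Unbounded degree ratios and nonlinear actors are also outside the analysis.

## A Proofs of the upper bounds

### A.1 Degree factors

In A.1 and A.2 we assume $\mu\ge40$, so that $M\ge m/5$. Put $\pi_i=d_i/N$. Then $M\pi_i\ge\mu/5$.

**Lemma A.1.** *For $a=\pm1/2$, let $\omega_i=\pi_i^{-a}\psi_a(Y_i)$, with $Y_i$ defined for every $i\in[N]$. Then $\mathbb E\omega_i^2\le C$. For fixed matrices $z_i$,*
$$\mathbb E\Big\|\frac1N\sum_i(\omega_i-1)z_i\Big\|^2\le C\Big(\frac1m+e^{-2\mu/5}\Big)\frac1N\sum_i\|z_i\|^2.$$

*Proof.* The product formula gives
$$\psi_a(y)\le C\Big(\frac{y+1}{M}\Big)^a,\qquad y\{\psi_a(y)-\psi_a(y-1)\}=a\psi_a(y)\quad(y\ge1).\tag{3}$$
Let $Y$ be binomial with $M$ or $M-1$ trials and success probability $\pi\ge1/M$. Then $\mathbb E(Y+1)^s\le C(M\pi)^s$ for $s\in\{1,-1,-3\}$. The negative moments follow from $\mathbb E\prod_{j=1}^t(Y+j)^{-1}\le(M\pi)^{-t}$. In particular, $\mathbb E\omega_i^2\le C$.

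*Bias.* Let $e(\pi)=\mathbb E\psi_a(\operatorname{Bin}(M,\pi))$. Differentiating and using (3) gives
$$\pi e'(\pi)=a\{e(\pi)-\psi_a(0)(1-\pi)^M\}.$$
Since $e(1)=1$,
$$|\pi^{-a}e(\pi)-1|=\tfrac12\psi_a(0)\int_\pi^1u^{-a-1}(1-u)^M\,du\le C(M\pi)^{-a-1}e^{-M\pi}.$$
Hence $|\mathbb E\omega_i-1|\le Ce^{-\mu/5}$.

*Variance.* Deleting one draw $V$ changes only the $\omega_i$ with $i\sim V$, and there are at most $\kappa d$ of these. By (3) and the moment bounds, each change has second moment at most $C(M\pi_i)^{-2}$ given $V$. The Efron–Stein and Cauchy–Schwarz inequalities bound the variance by
$$M\,\frac{\kappa d}{N^2}\sum_i\pi_i\frac{C\|z_i\|^2}{(M\pi_i)^2}\le\frac{C}{mN}\sum_i\|z_i\|^2.\qquad\square$$

### A.2 The upper bound in Theorem 3.1

For the analysis, run (2) at all vertices of $G$. This leaves the values on $S$ unchanged. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$ and $J=2k$.

Multiplying $y$ by $\sqrt{d/N}$ and $g$ by $\sqrt{N/d}$ does not change $\widehat Q_k$. After this rescaling, Lemma A.1 gives $\|y_i\|_{L^2},\|g_i\|_{L^2}\le C$. The family $g$ is independent of $y$ and of the stream, and hence of $f$.

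*Step 1: normalization.* Let $\Omega,\Omega'$ be the diagonal matrices of the $\omega_i$ from the two blocks. Set
$$B=\frac1N\sum_ig_i(P^Jy)_i^\top=\frac1NX^\top\Omega'\mathcal L^J\Omega X.$$
Then
$$N(B-Q_k)=X^\top(\Omega'-I)\mathcal L^J\Omega X+X^\top\mathcal L^J(\Omega-I)X.$$
Apply Lemma A.1 to both terms, conditioning on $\Omega$ in the first. Since $\|\mathcal L\|_{\rm op}\le1$, we obtain $\|B-Q_k\|_{L^2}\le C(m^{-1/2}+e^{-\mu/5})$.

*Step 2: the readout.* Convexity in (2) and induction on $t$ give $\mathbb E\|f_j^t(i)\|^2\le\max_v\mathbb E\|y_v\|^2\le C$. Put
$$\overline Q=\frac1{MN}\sum_{t=M}^{2M-1}\sum_ig_if_J^t(i)^\top.$$
The difference $\widehat Q_k-\overline Q$ is an average of $M$ martingale differences with bounded second moments. Its $L^2$ norm is at most $Cm^{-1/2}$. If $k=0$, then $\overline Q=B$ and the proof is complete.

*Step 3: the mean dynamics.* Define a Markov kernel $\Pi$ on $\{0,\dots,J\}\times[N]$ as follows. From $(j,i)$ with $j\ge1$, move to $(j-1,v)$ with probability $A_{iv}/(2N)$, and otherwise stay. States at level zero are absorbing. Equation (2) becomes
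$$f^t=\Pi f^{t-1}+\zeta^t,$$
where the $\zeta^t$ are martingale differences vanishing at level zero. Therefore
$$\overline Q=\frac1{MN}\sum_{t=M}^{2M-1}\sum_ig_i(\Pi^tf^0)_J(i)^\top+\frac1N\sum_{s=1}^{2M-1}\sum_{j=1}^J\sum_vh_j^s(v)\zeta_j^s(v)^\top,\tag{4}$$
with
$$h_j^s(v)=\frac1M\sum_{t=\max(s,M)}^{2M-1}\sum_ig_i\,\Pi^{t-s}\big((J,i),(j,v)\big).$$

The jumps of this chain follow $P$. From $(J,i)$, it is eventually absorbed at $(0,v)$ with probability $P^J(i,v)$. The probability that absorption occurs after time $M$ is at most
$$\mathbb P\{\operatorname{Bin}(M,d/2N)<J\}\le e^{-\mu/80}.$$
This is the Chernoff bound, since the mean is at least $\mu/10\ge2J$. By Minkowski's inequality, the first term of (4) is within $Ce^{-\mu/80}$ of $B$ in $L^2$.

*Step 4: the noise.* For $j\ge1$, the expected time spent at $(j,v)$ starting from $(J,i)$ is $2NP^{J-j}(i,v)/d_v$. By reversibility,
$$\sum_i\frac{P^{J-j}(i,v)}{d_v}=\sum_i\frac{P^{J-j}(v,i)}{d_i}\le\frac1d.$$
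Thus $\|h_j^s(v)\|_{L^2}\le CN/(Md)\le C/\mu$. Define
$$\mathcal E_t=\frac1N\sum_{j=1}^J\sum_{i,v}A_{iv}\,\mathbb E\|f_{j-1}^t(v)-f_j^t(i)\|^2.$$
The $s$th increment of the second term in (4) is the conditionally centered version of
$$\frac1{2N}\sum_{j=1}^J\sum_{i\sim V_s}h_j^s(i)\{f_{j-1}^{s-1}(V_s)-f_j^{s-1}(i)\}^\top.$$
This sum has at most $J\kappa d$ terms, and $h$ is independent of $(f,V)$. Cauchy–Schwarz and orthogonality of the increments bound the second moment of the noise in (4) by
$$\frac{CJd}{N^2\mu^2}\sum_{t<2M}\mathcal E_t.\tag{5}$$

Let $\Phi_t=\sum_{j=1}^J\sum_i\mathbb E\|f_j^t(i)\|^2$. Apply the identity
$$\big\|\tfrac{u+v}2\big\|^2-\|u\|^2=\tfrac12(\|v\|^2-\|u\|^2)-\tfrac14\|u-v\|^2$$
to (2). Because $A$ is symmetric, the first part telescopes over the levels:
$$\Phi_{t+1}-\Phi_t=\frac1{2N}\sum_id_i\,\mathbb E\big(\|y_i\|^2-\|f_J^t(i)\|^2\big)-\frac{\mathcal E_t}4\le Cd-\frac{\mathcal E_t}4.$$
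Since $\Phi_0=0$ and $\Phi_{2M}\ge0$, we get $\sum_{t<2M}\mathcal E_t\le CMd$. As $N\mu=md$, (5) is at most $Ck/m$. Adding the errors from the four steps proves the bound. $\square$

### A.3 Extrapolation and sparse views

**Lemma A.2 (Extrapolation).** *Let $r,b\ge1$ be integers. If $\mathcal R_j\le\varepsilon$ for $0\le j<b(r+1)$, then for all $k\ge1$,*
$$\mathcal R_k\le2e^{-br^2/(2k)}+3^r\varepsilon.$$

*Proof.* Write $k=bs+a$ with $0\le a<b$. The case $s=0$ is immediate. Otherwise let $W$ be a sum of $s$ independent uniform signs, and let $T_j$ be the Chebyshev polynomials. Substituting $z=\cos\theta$ shows that $z^s=\mathbb ET_{|W|}(z)$. By Hoeffding's inequality,
$$\sum_{j=0}^rc_jz^j:=\mathbb E\big[T_{|W|}(z)\mathbf 1\{|W|\le r\}\big]$$
is within $2e^{-r^2/(2s)}$ of $z^s$ on $[-1,1]$. The Chebyshev recurrence gives $\sum_j|c_j|\le3^r$.

Taking $z=\lambda^{2b}$ in (1) shows that $\sum_jc_jQ_{a+bj}$ is within $2e^{-br^2/(2k)}$ of $Q_k$. Replace each $Q_{a+bj}$ by its estimate. $\square$

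**Lemma A.3 (Low orders at any sampled degree).** *For integers $r\ge1$ and $0\le j\le r$,*
$$\mathcal R_j\le9^{-r}+m^{-1/2}\{2+\min(r/\mu,1/\rho)\}^{Cr}.$$

*Proof. Reduction to trees.* Put $\bar d=\kappa d$, $U=I-D/\bar d$ and
$$\mathcal L(z)=\bar d^{-1}(I-zU)^{-1/2}A(I-zU)^{-1/2},$$
so that $\mathcal L(1)=\mathcal L$. The diagonal entries of $U$ lie in $[0,1-1/\kappa]$. Hence $\mathcal L(z)$ is analytic, with operator norm at most $2\kappa$, on $|z|\le z_0:=1+1/(2\kappa)$.

By Cauchy's estimate, the $s$th Taylor coefficient of $X^\top\mathcal L(z)^{2j}X/N$ has norm at most $(2\kappa)^{2r}z_0^{-s}$. For a large integer $C_1$, truncating at degree $C_1r$ changes the value at $z=1$ by at most $9^{-r}$.

The Taylor coefficients of $(1-u)^{-1/2}$ lie in $[0,1]$. In the truncated sum, expand each power of $1-d_i/\bar d$ and write each factor $d_i$ as a sum over the neighbors of $i$. The result is a linear combination of the quantities
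$$t(F)=\frac1{N\bar d^{\,|F|-1}}\sum_{\phi:F\to G}x_{\phi(o)}x_{\phi(o')}^\top.$$
Here $F$ is a path of length $2j$ from $o$ to $o'$ with pendant leaves, and $\phi$ ranges over graph homomorphisms. Each $F$ has at most $R=(C_1+3)r$ vertices. The coefficients do not depend on $(G,X)$, and their absolute sum is at most $\binom{C_1r+4j}{4j}2^{C_1r}\le C^r$.

*Estimating a tree count.* Put $q=\rho/2$ and draw $m'\sim\operatorname{Bin}(N,q)$. If $m'>m$, output zero. This adds at most $e^{-m/6}$ to the risk. Otherwise keep a uniform $m'$-subset of $S$. It therefore suffices to analyze a sample $S'$ containing each vertex independently with probability $q$.

Weight the term $\phi$ in $t(F)$ by $q^{-|\phi(F)|}\mathbf 1\{\phi(F)\subseteq S'\}$. The resulting estimator is observable and unbiased. Two weights have covariance $q^{-|\phi(F)\cap\phi'(F)|}-1$, which vanishes for disjoint images.

Fix $\phi$. To enumerate the $\phi'$ meeting it, choose a vertex of $F$ and its image in $\phi(F)$, and then extend along the tree. Charge $1/q$ whenever an image falls in $\phi(F)$. The covariances then sum to at most
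$$R^2q^{-1}\{\bar d+\min(R,\bar d)/q\}^{|F|-1}.$$
There are at most $N\bar d^{\,|F|-1}$ choices of $\phi$, so the variance is at most
$$\frac{2R^2}{m}\Big(1+\frac{\min(R,\bar d)}{q\bar d}\Big)^R.$$
The inner fraction is at most $C\min(r/\mu,1/\rho)$. Summing over the trees and enlarging $C$ proves the lemma. $\square$

### A.4 Theorems 3.2(a) and 3.3(a)

Put $\gamma=\log(1+\sqrt{\ell/\mu})$, so that $\sqrt{K_*}=\ell/\gamma$. We always have $K_*\ge\mu\ell$. If $\mu\ge\ell$, then $K_*\le3\mu\ell$. If $\mu<\ell$, then $\gamma\ge\log2$. In both cases,
$$K_*/K_0\le\min\{3\ell,\sqrt{K_*}\}.\tag{6}$$
Since $\mathcal R_k\le1$, we may assume in Theorem 3.2(a) that $\ell$ and $K_*$ exceed a large constant.

*Case $\mu\ge\ell$.* Because $\mu/m=e^{-\ell}$, Theorem 3.1 gives $\mathcal R_j\le Ce^{-\ell/80}$ for $j\le\mu/40$. Apply Lemma A.2 with
$$r=\lfloor\ell/200\rfloor,\qquad b=\lfloor\mu/\{40(r+1)\}\rfloor\ge1.$$
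Then $br^2\ge cK_*$ and $3^r\le e^{\ell/160}$. Hence $\mathcal R_k\le2e^{-cK_*/k}+Ce^{-\ell/160}$, and (6) gives the claim.

*Case $\mu<\ell$.* Take $b=1$ and $r=\lfloor\epsilon\sqrt{K_*}\rfloor$ for a small constant $\epsilon$, so that $1\le r\le\ell$. Each of $3$, $1/\mu$ and $2+r/\mu$ is at most $e^{2\gamma}$. Using $m=\mu e^\ell$, Lemmas A.2 and A.3 give
$$\mathcal R_k\le2e^{-r^2/(2k)}+3^{-r}+e^{-\ell/2+C\gamma r}.$$
Since $\gamma r\le\epsilon\ell$, the last term is at most $e^{-\ell/4}$ for small $\epsilon$. Again (6) gives the claim.

For Theorem 3.3(a), use the $1/\rho$ bound in Lemma A.3 with $r=\lfloor\epsilon\log N\rfloor$, where $\epsilon$ depends on $\kappa$ and $\rho_1$. For large $N$, Lemma A.2 with $b=1$ gives $\mathcal R_k\le2e^{-r^2/(2k)}+3^{-r}+CN^{-1/4}$, which implies the stated bound. $\square$

## B Proofs of the lower bounds

Take $p=1$. We use Le Cam's argument in the following form.

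**(L)** *Suppose two priors on $(G,X)$ give observation laws at total variation distance at most $1/10$. Suppose also that the prior means $q_0,q_1$ of $Q_k$ differ by $\Delta$, and that both prior standard deviations are at most $\Delta/20$. Then $\mathcal R_k\ge\Delta/3$.*

Indeed, every estimator satisfies $\mathbb E_0|\widehat Q-q_0|+\mathbb E_1|\widehat Q-q_1|\ge9\Delta/10$. Replacing the means by $Q_k$ loses at most $\Delta/10$ in this sum.

### B.1 A regular gadget

A gadget has two blocks $B_+,B_-$ of $d$ vertices each, with features $+1$ and $-1$. It also has $d$ pairs of vertices with feature zero. Each pair is in one of two states.

- *Straight:* one vertex is joined to all of $B_+$, and the other to all of $B_-$.
- *Crossed:* one vertex is joined to the first halves of both blocks, and the other to the second halves.

The gadget is $d$-regular. If $s$ pairs are crossed, its feature vector satisfies $\mathcal L^2x=(1-s/d)x$.

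Take $\nu=\lfloor N/(8d)\rfloor$ gadgets. On the remaining vertices, at least $N/2$ of them, place a $d$-regular circulant graph with zero features, called the filler. Then
$$Q_k=\frac{2d}N\sum_{i=1}^{\nu}\Big(1-\frac{s_i}d\Big)^k,\qquad\frac18\le\frac{2d\nu}N\le\frac14.\tag{7}$$
Given $S$, the observation depends only on the states of the pairs that meet $S$.

Let $Z$ be the number of distinct values among $k$ uniform draws from $[d]$. If pairs are crossed independently with probability $\vartheta$, then
$$\varphi(\vartheta):=\mathbb E(1-s/d)^k=\mathbb E(1-\vartheta)^Z,\tag{8}$$
because both sides equal the probability that $k$ uniformly drawn pairs are all straight. With $k'=\min(k,d)$, we have $Z\le k'$ and $\mathbb EZ\ge d(1-e^{-k'/d})\ge k'/2$. Hence $\mathbb P\{Z\ge k'/4\}\ge1/3$.

### B.2 The lower bound in Theorem 3.1

Cross all pairs independently, with probability $\vartheta_0=1/(4k)$ under the first prior and $\vartheta_1=(1+\epsilon)\vartheta_0$ under the second. Here $\epsilon=\sqrt{k/m}/5\le1/5$.

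At most $m$ pairs meet $S$. The Kullback–Leibler divergence is therefore at most $m\epsilon^2\vartheta_0/(1-\vartheta_0)\le1/75$. By Pinsker's inequality, the total variation distance is below $1/10$.

By (8), $-\varphi'\ge k/4$ on $[0,1/(2k)]$, so $\Delta\ge\epsilon/128$. Changing one pair changes (7) by at most $2k/N$. The Efron–Stein inequality then bounds each prior variance by $k/N=\rho k/m$. For small $\rho$, (L) applies. $\square$

### B.3 Theorem 3.2(b)

*Step 1: the priors.* For an integer $r\ge1$ and $0<\beta\le1$, define the nodes
$$\vartheta_j=\frac\beta2\Big(\frac1{r^2}+\sin^2\frac{j\pi}{2r}\Big),\qquad0\le j\le r.$$
They satisfy $\beta(j+1)^2/(4r^2)\le\vartheta_j\le\beta$. Let $L_j$ be their Lagrange polynomials, and put
$$\sigma=\delta_0-\sum_jL_j(0)\delta_{\vartheta_j}.$$
This signed measure annihilates polynomials of degree at most $r$.

The number $L_j(0)$ has sign $(-1)^j$, and $T_r(1+2r^{-2}-4\vartheta/\beta)$ equals $(-1)^j$ at $\vartheta=\vartheta_j$. Consequently
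$$\sum_j|L_j(0)|=T_r(1+2r^{-2})\le\cosh2<4.$$
So $\sigma=a(\Lambda_0-\Lambda_1)$ for probability measures $\Lambda_0,\Lambda_1$ on $[0,\beta]$ and some $1\le a\le5/2$. Under prior $i$, each gadget independently draws $\vartheta\sim\Lambda_i$ and crosses its pairs independently with probability $\vartheta$.

*Step 2: separation.* For $u>0$, the interpolation error of $\vartheta\mapsto(u+\vartheta)^{-1}$ at zero is $u^{-1}\prod_j\vartheta_j/(u+\vartheta_j)$. Taking $u=(1-z)/z$ with $0<z<1$ gives
$$\sum_{t\ge0}z^t\int(1-\vartheta)^t\,d\sigma=\frac1{1-z}\prod_{j=0}^r\frac{z\vartheta_j}{1-z+z\vartheta_j}.$$
Let $\Gamma_j$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $\vartheta_j$. The product above is the generating function of their sum. Comparing coefficients yields
$$\int(1-\vartheta)^t\,d\sigma=\mathbb P\Big\{\sum_j\Gamma_j\le t\Big\}.$$
This is nonnegative and nondecreasing in $t$. By (7) and (8),
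$$\Delta\ge\frac1{60}\,\mathbb P\Big\{\sum_j\Gamma_j\le k'/4\Big\}.$$

Couple $\Gamma_j\le1+E_{j+1}/\vartheta_j$, where the $E_j$ are independent standard exponentials. If $k'\ge16r$, the last event holds whenever
$$\sum_{j\ge1}E_j/j^2\le\tau:=\beta k'/(32r^2).$$
Put $J=\lceil3/\tau\rceil$. By Markov's inequality, the terms with $j>J$ sum to at most $2/J$ with probability at least $1/2$. The other terms sum to at most $1/J$ if $E_j\le j^2/J^2$ for all $j\le J$. That event has probability at least $\prod_{j\le J}j^2/(2J^2)\ge(2e^2)^{-J}$. Therefore
$$\Delta\ge c\exp\{-Cr^2/(\beta k')\}.\tag{9}$$

*Step 3: indistinguishability.* Suppose $B$ pairs of a gadget meet $S$. Given $\vartheta$, their states have law $(\delta_{\rm straight}+\vartheta\eta)^{\otimes B}$, where $\eta=\delta_{\rm crossed}-\delta_{\rm straight}$ has total mass $2$ in absolute value. Expand in powers of $\vartheta$. The powers up to $r$ cancel between the priors, so the total variation distance for this gadget is at most $\sum_{j>r}\binom Bj(2\beta)^j$.

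Any $j$ given vertices lie in $S$ with probability at most $\rho^j$. Thus $\mathbb E\binom Bj\le\binom dj(2\rho)^j\le(2e\mu/j)^j$. If $\theta:=4e\mu\beta/r\le1/2$, summing over the gadgets bounds the total distance by $n\theta^r/8$.

*Step 4: the parameters.* There are two cases.

- If $\mu\ge\ell$, take $r=\lceil2\ell\rceil$ and $\beta=\ell/(16\mu)$. Then $\theta\le1/e$.
- If $\mu<\ell$, take $r=\lceil22\sqrt{K_*}\rceil$ and $\beta=1$. Since $K_*\ge\mu\ell$, we have $\theta\le\frac12\sqrt{\mu/\ell}\le e^{-\gamma}$.

In both cases $\theta^r\le n^{-2}$, so the distance is below $1/10$. Also $K_*\ge1$, because $\mu\ge1/n$ and $n\ge8$. It follows that $r\le23K_0$ and $r^2/\beta\le CK_*$.

If $k'$ is at least a large multiple of $K_0$, then (9) and (6) give
$$\Delta\ge ce^{-CK_*/k'}\ge cn^{-1/4}.$$
The gadgets are independent, so each prior standard deviation in (7) is at most $n^{-1/2}$. For large $n$, (L) completes the proof. $\square$

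### B.4 Theorem 3.3(b)

We compare two short rings with one long ring, a device also used by Verbin & Yu (2011) and Jin et al. (2023).

*Construction.* Arrange blocks of $d$ vertices in a ring. Join consecutive blocks through one crossed pair, called a link. Give each block $d-2$ further vertices, each joined to the whole block. The graph is $d$-regular. On features that are constant on each block and zero elsewhere, $\mathcal L^2$ acts by
$$f_j\mapsto f_j+\frac{f_{j-1}-2f_j+f_{j+1}}{2d}.$$
This is the kernel of a walk $W_k$ whose steps equal $+1$ and $-1$ with probability $1/(2d)$ each, and zero otherwise.

Let $h=\lceil C_2\ell\rceil$ for a large constant $C_2$. A unit consists of two rings of $2h$ blocks. Blocks $1,\dots,h$ carry feature $+1$ in one ring and $-1$ in the other. All other features are zero. At each position $j=h,\dots,2h-1$, we may *twist* the two links, so that each leads to block $j+1$ of the other ring. An even number of twists gives two rings isomorphic to the original ones, including features. An odd number gives one ring of $4h$ blocks.

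Use $\lfloor N/(16hd)\rfloor$ units and a filler. In each unit, independently choose a uniform twist pattern. Its parity is even under the first prior and odd under the second. The value of $Q_k$ is deterministic under each prior.

*Indistinguishability.* Suppose every unit has a position whose four link vertices all avoid $S$. The other twists are independent and uniform under both priors, so the conditional observation laws coincide.

With probability $1-o(1)$, we can couple $S$ inside a sample that keeps vertices independently with probability $1-\rho_1/2$. The total variation distance is thus at most $n(1-\rho_1^4/16)^h+o(1)$, which tends to zero for large $C_2$.

*Separation.* Unroll the rings to $\mathbb Z$, starting at a $+1$ stretch. The two feature sequences differ by $2$ on $(2h,3h]$ modulo $4h$ and agree elsewhere. Let $I$ be uniform on $[h]$. Each unit contributes $4dh\,\mathbb P\{I+W_k\in(2h,3h]\bmod4h\}$ to $N\Delta$. Hence, for large $n$,
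$$\Delta\ge\tfrac18\,\mathbb P\{I+W_k\in(2h,3h]\bmod4h\}.$$

Every subsequence has a further subsequence along which $k/(dh^2)\to\tau\in(0,\infty]$. For each integer $a\ne0$, the $a$th Fourier coefficient of $W_k/h$ modulo $4$ satisfies
$$\Big(1-\frac{1-\cos(\pi a/2h)}d\Big)^k\longrightarrow e^{-\pi^2a^2\tau/8}.$$
The limit law is wrapped normal or uniform, so it has a positive density. Therefore $\liminf\Delta>0$, and (L) applies. $\square$

### B.5 The corollaries

*Proof of Corollary 3.4.* In regime (i), $K_0\le K_*/\ell+\sqrt{K_*}=o(K_*)$. Theorem 3.2(a) gives consistency when $k=o(K_*)$. If $k/K_*$ is bounded below along a subsequence, then so is $\min(k,d)/K_*$, and Theorem 3.2(b) bounds the risk away from zero there. Regime (ii) follows in the same way from Theorem 3.3. $\square$

*Proof of Corollary 3.5.* For (a), symmetrize a consistent estimate $\widehat Q_k$ and take a leading eigenvector of $W_A^\top\widehat Q_kW_A$. The Davis–Kahan inequality in the form of Yu et al. (2015) gives $\sin\angle(\widehat v_k,v_k)\le2\|\widehat Q_k-Q_k\|/\delta_k$.

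For (b), use the priors of B.3 or B.4, for which $\Delta$ is bounded below. Add a second feature that is constant on the filler and zero elsewhere. The Gram matrix becomes diagonal. Since the filler has at least $N/2$ vertices, we can make its second diagonal entry equal to $(q_0+q_1)/2\le1/4$.

By Chebyshev's inequality, the first entry is within $\Delta/4$ of its prior mean with probability at least $24/25$. On that event the gap is at least $\Delta/4$, and the leading direction is $e_1$ under one prior and $e_2$ under the other.

Suppose an estimator has angular error at least $\pi/4$ with probability below $2/5$ on every such input. Choosing the nearer coordinate axis then gives a test whose two error probabilities sum to at most $4/5+2/25<9/10$. This contradicts the total variation bound of $1/10$. $\square$
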